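# ON THE CUMULATIVE REGRET OF MONOTONE PLUG-IN BUDGET ALLOCATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal computing budget allocation (OCBA) rules are implemented by plugging sample means into a formula, and the same device has been proposed for minimizing cumulative regret. This paper studies how far it can go. We consider all algorithms whose sampling probabilities depend only on the current sample means, the iteration number and an independent random seed, with no knowledge of the total budget. We require monotonicity: a trailing design is not sampled less often when it looks better. Performance is the worst-case ratio of the asymptotic regret to the Lai–Robbins bound. For normal outputs with known variances, the best ratio lies between 3/2 and 2.01, so no such algorithm is asymptotically optimal. For Bernoulli outputs, the best ratio is exactly $e$, and exactly 4 without a seed. In the Bernoulli model, seedless exploration probabilities of the form $h/t$ give an infinite ratio.

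## 1 INTRODUCTION

Simulation is often used to choose among finitely many system designs, and ranking and selection (R&S) studies how to divide the replications among them. The OCBA method (Chen et al. 2000; Glynn and Juneja 2004) expresses a good allocation as a function of the unknown means and then substitutes the sample means. The resulting target involves no confidence bounds and no posterior distribution.

When samples come from a real system, each sample of an inferior design has a cost, and the natural criterion is cumulative regret (CR). Lai and Robbins (1985) found the smallest possible coefficient of $\log t$ in CR. Algorithms that attain it, such as KL-UCB (Cappé et al. 2013), combine each sample mean with its sample size. Li and Gao (2021) proposed to reach this bound in the OCBA manner. In iteration $t$, their algorithms explore with probability $h_t/t$, where $h_t$ is a plug-in estimate, and otherwise sample the estimated best design. This raises the question of whether some plug-in formula, with any dependence on $t$, attains the bound, and if not, how close one can come.

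Earlier results concern particular families. The $\epsilon$-greedy algorithm has logarithmic CR when it is given a lower bound on the gaps (Auer et al. 2002). Cesa-Bianchi et al. (2017) proved that Boltzmann exploration with a monotone learning rate is suboptimal, and their remedies use either the gap and the horizon or the sample sizes. Garivier et al. (2016) showed that explore-then-commit strategies lose a constant factor with two normal designs. Durmann and Kleber (2026) limit how fast mean-based learners can stop exploring. For the probability of false selection, limitations of OCBA were established by Wu and Zhou (2018) and Li and Wan (2026). None of these works determines the regret constant available to plug-in algorithms as a class.

The contributions of this paper are as follows.

- For normal outputs with known variances, every monotone plug-in algorithm has a worst-case ratio of at least 3/2 to the Lai–Robbins bound. The dependence on $t$ is arbitrary, and the allocation need not converge.
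- We construct a monotone plug-in algorithm whose ratio is below 2.01 on every normal instance. It explores in widely separated sweeps and needs neither the gaps nor the budget.
- For Bernoulli outputs, the optimal worst-case ratio in this class is exactly $e$, and exactly 4 without a seed. It is infinite for seedless rules of the form $h/t$.

Several ingredients are borrowed. The constants 4 and $e$ are those of online bidding (Chrobak et al. 2008). Epochs whose logarithms grow geometrically, and the factor 4 that they cost, appear in the doubling tricks of Besson and Kaufmann (2018). Our Bernoulli lower bound shows that this loss binds every monotone plug-in algorithm, although such an algorithm never discards data. Making the best design look poor so that it is starved of samples is the idea behind Lai and Robbins (1985) and Wu and Zhou (2018). Lemma 5 adapts the telescoping proof of Hardy's inequality (Hardy et al. 1952).

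Section 2 defines the class, the algorithm and the criterion. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 PROBLEM STATEMENT

### 2.1 Plug-in Algorithms

There are $k\ge2$ designs. Outputs are independent across replications and designs. In the *normal model*, design $i$ has outputs $N(\theta_i,\lambda_i^2)$ with known $\lambda_i>0$. In the *Bernoulli model*, it has Bernoulli outputs with mean $\theta_i\in(0,1)$. An *instance* is a vector $\theta$ with a unique largest coordinate. Each design first receives $n_0\ge1$ replications, and then one replication is made per iteration. We use the following notation.

| Symbol | Meaning |
|---|---|
| $b$, $\Delta_i$ | the best design, and the gap $\theta_b-\theta_i$ |
| $L_{i,n}$, $\bar L_i(n)$ | the $n$th output of design $i$, and the mean of its first $n$ outputs |
| $I_t$ | the design sampled in iteration $t$ |
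| $N_{i,t}$ | the number of replications of design $i$ after $t$ iterations |
| $\bar\theta_t$ | the vector of sample means $\bar\theta_{i,t}=\bar L_i(N_{i,t})$ |
| $\mathrm{kl}(x,y)$ | $x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$ |
| $d_i(x,y)$ | $(x-y)^2/(2\lambda_i^2)$ in the normal model, $\mathrm{kl}(x,y)$ in the Bernoulli model |

The *leader* is the design with the largest sample mean, with ties broken by index.

**Definition 1** An algorithm is *plug-in* if there are a seed $\omega$, independent of the outputs, and measurable functions $p_{i,t}$ such that
$$\mathbb P(I_{t+1}=i\mid \omega,\text{ history})=p_{i,t}(\bar\theta_t,\omega).$$

- It is *monotone* if $p_{i,t}(x,\omega)\le p_{i,t}(x',\omega)$ whenever $x_i\le x_i'<\max_j x_j'$ and $x_j\ge x_j'$ for all $j\ne i$.
- It is *seedless* if the $p_{i,t}$ do not depend on $\omega$. It may still randomize in every iteration.
- It is *harmonic* if it is seedless and $t\,p_{i,t}(x)$ has a finite limit whenever $x_i<\max_jx_j$.

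Both $\epsilon$-greedy and Boltzmann exploration, with any deterministic schedule, are monotone plug-in algorithms. So is the harmonic rule that samples each non-leader $i$ with probability $\min\{1/k,\,1/(t\hat d_i)\}$, where $\hat d_i=d_i(\bar\theta_{i,t},\max_j\bar\theta_{j,t})$. Up to the truncation, this is OCBA-1-UM of Li and Gao (2021) with a common variance, when the explored design is drawn from the estimated OCBA proportions instead of being tracked by counters.

### 2.2 Algorithm Description

Our algorithm has parameters $r>1$ and $c>0$ and a phase $\omega$. The phase is uniform on $[0,1]$ in the *seeded version* and equals 0 in the *deterministic version*.

**Sweep algorithm**

- Make $n_0$ replications of each design.
- **For** epoch $j=1,2,\dots$, set $\tau_j=r^{j+\omega}$.
  - **For** round $\ell=1,\dots,\lceil\tau_j^3\rceil$:
    - Sample the current leader in each of $\lceil e^{\tau_j}\rceil$ iterations.
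    - **For** $i=1,\dots,k$, use one iteration to *test* design $i$. With $\hat d_i$ computed from the current sample means, the test passes if
    $$\ell\le\tau_j^{0.9}\quad\text{or}\quad \ell\,\hat d_i\le c\,(\tau_j+\tau_j^{0.9}).$$
    Sample design $i$ if the test passes, and the leader otherwise.

The indices $j,\ell,i$ are functions of $t$ and $\omega$, so the algorithm is plug-in. It is monotone because $d_i(x,y)$ decreases in $x$ and increases in $y$ for $x\le y$. The test is that of KL-UCB, with the round number in place of the unavailable sample size.

### 2.3 Performance Criterion

The cumulative regret and the Lai–Robbins constant are
$$\mathrm{CR}_t=t\theta_b-\sum_{s=1}^t\mathbb E[\theta_{I_s}],\qquad \Gamma(\theta)=\sum_{i\ne b}\frac{\Delta_i}{d_i(\theta_i,\theta_b)}.$$
If $\mathrm{CR}_t=o(t^a)$ for all $a>0$ and all instances, then $\liminf_t \mathrm{CR}_t/\log t\ge\Gamma(\theta)$ (Lai and Robbins 1985).

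**Definition 2** The *regret ratio* of an algorithm is
$$R=\sup_\theta\ \limsup_{t\to\infty}\frac{\mathrm{CR}_t}{\Gamma(\theta)\log t}.$$

Asymptotic optimality means $R=1$. For normal outputs with a common variance, this is the uniformly maximum convergence (UM) property of Li and Gao (2021).

## 3 MAIN RESULTS

All results hold for every $k\ge2$ and $n_0\ge1$. We begin with the lower bounds.

**Theorem 1** In the normal model, every monotone plug-in algorithm has $R\ge3/2$.

**Theorem 2** In the Bernoulli model, the following statements hold for every monotone plug-in algorithm:

- $R\ge e$.
- If the algorithm is seedless, then $R\ge4$.
- If the algorithm is harmonic, then $R=\infty$.

The instances that prove Theorem 2 have their two largest means close to 1, as in a comparison of highly reliable systems.

Both theorems exploit the recovery of an underestimated best design. Its sample mean drifts upward as it is sampled, so the samples taken at a large estimated gap are worth little at the smaller gap reached later. A plug-in algorithm cannot distinguish this design from one that has stayed at the smaller gap throughout.

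**Theorem 3** Let $g=(r-1)\log\frac r{r-1}$. Assume that $c\ge r$ in the Bernoulli model, or that $c>4(r-1)/(1+g)^2$ in the normal model. The following statements hold for the sweep algorithm:

- The seeded version has $R\le c/\log r$.
- The deterministic version has $R\le cr/(r-1)$.

In the Bernoulli model, take $c=r=e$ in the seeded version and $c=r=2$ in the deterministic version. In the normal model, the threshold for $c$ is $1.1771\ldots$ at $r=1.8$ and $0.7100\ldots$ at $r=1.4$. We therefore take $(r,c)=(1.8,1.18)$ and $(1.4,0.711)$, respectively. This gives the following summary.

**Corollary 1** The infimum of $R$ over monotone plug-in algorithms is as follows.

| | With a seed | Seedless |
|---|---|---|
| Bernoulli model | $e$, attained | $4$, attained |
| Normal model | in $[1.5,\,2.01]$ | in $[1.5,\,2.49]$ |

**Remark 1** The two UM algorithms of Li and Gao (2021) also count past exploration steps, so Theorem 1 does not apply to them verbatim. These counters do not yield logarithmic expected regret. Take $k=2$, unit variances, $\theta_1>\theta_2$ and $x>3$. With positive probability, $\bar L_2(n)\ge\theta_2-1$ for all $n$, and $\bar L_1(n)\le\theta_2-1-x$ for $n\in\{n_0,n_0+1\}$. On this event, their $h_t$ is at most $6/x^2$ as long as no iteration after the first has explored. The probability that none has done so by time $t$ is at least a constant times $t^{-6/x^2}$. Hence $\mathrm{CR}_t$ is at least a constant times $t^{1-6/x^2}$.

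## 4 PROOFS

### 4.1 Two Lemmas for the Lower Bounds

Fix a monotone plug-in algorithm with $R<\infty$. Generate all outputs in advance. Implement the algorithm with independent uniform variables $U_0,U_1,\dots$, so that $I_{s+1}=1$ exactly when $U_s<p_{1,s}(\bar\theta_s,\omega)$. Write $\xi=(\omega,U_0,U_1,\dots)$.

Fix reference means $z=(z_2,\dots,z_k)$ with $z_2>z_j$ for $j\ge3$. For a mean $y<z_2$, define
$$\chi_s(y)=\mathbf 1\{U_s<p_{1,s}((y,z),\omega)\},\qquad M_t(y)=\sum_{s<t}\chi_s(y).$$
Thus $M_t(y)$ counts the samples that design 1 would receive if the sample means stayed at $(y,z)$. These variables depend only on $\xi$, and $\chi_s(y)$ is nondecreasing in $y$.

**Lemma 1** Fix finitely many pairs $(\tau,y)$ with $\tau>0$, and put $t(\tau)=\lceil e^{H\tau}\rceil$. Along some sequence of integers $H\to\infty$, the variables $M_{t(\tau)}(y)/H$ converge jointly in distribution to limits $A(\tau,y)$ with
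$$\mathbb E A(\tau,y)\le R\,\tau\,\frac{\Gamma(y,z)}{z_2-y}.$$
For a seedless algorithm, $A(\tau,y)$ is the constant $\lim\mathbb E M_{t(\tau)}(y)/H$.

*Proof.* We first show that every design is sampled infinitely often, almost surely. The event that design $i$ never receives more than $n$ replications depends on its outputs only through the first $n$. If this event had positive probability, it would still have positive probability after raising $\theta_i$ to make $i$ best. CR would then be linear.

Now consider the instance $(y+\epsilon,z_2-\epsilon,\dots,z_k-\epsilon)$ with small $\epsilon>0$. After an almost surely finite time $T$, we have $y\le\bar\theta_{1,s}<\bar\theta_{2,s}$ and $\bar\theta_{j,s}\le z_j$ for $j\ge2$. Monotonicity gives $M_t(y)\le N_{1,t}+T$. Also, $\mathbb EN_{1,t}\le n_0+\mathrm{CR}_t/\Delta_1$.

The variables $M_{t(\tau)}(y)/H$ are therefore tight, and we pass to a convergent subsequence. For every $B>0$,
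$$\mathbb E\min\{M_{t(\tau)}(y)/H,B\}\le \mathbb EN_{1,t(\tau)}/H+\mathbb E\min\{T/H,B\}.$$
Letting $H\to\infty$, then $B\to\infty$, and then $\epsilon\to0$ proves the bound.

Without a seed, $M_t(y)$ is a sum of independent indicators, so its variance is at most its mean. By Chebyshev's inequality, tightness forces this mean to be $O(H)$. The variance of $M_{t(\tau)}(y)/H$ then tends to zero. ∎

**Lemma 2** Let $\theta$ be an instance with $b=1$ and $\theta_j>z_j$ for $j\ge2$. Let $Y_s<z_2$ be functions of $\xi$, and let $\nu_0\ge n_0$ be an integer. Define
$$\nu_{s+1}=\nu_s+\chi_s(Y_s),\qquad \mathcal T_t=\{\bar L_1(\nu_s)\le Y_s\text{ for all }s<t\}.$$
There is $c_0>0$, depending only on $\theta$, $z$ and the model, such that
$$\mathrm{CR}_t\ge c_0\,\mathbb E\big[(t-\nu_t)_+\,\mathbb P(\mathcal T_t\mid\xi)\big].$$

*Proof.* Let $\mathcal E$ be the event that $\bar L_j(n)\ge z_j$ for all $n\ge1$ and $j\ge2$. It has positive probability, because a random walk with positive drift stays nonnegative with positive probability. It is independent of $\xi$ and of the outputs of design 1.

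On $\mathcal E\cap\mathcal T_t$, we have $N_{1,s}\le\nu_s$ for all $s\le t$, by induction. The step is immediate if $N_{1,s}<\nu_s$. If $N_{1,s}=\nu_s$, then $\bar\theta_{1,s}\le Y_s$, and monotonicity shows that $I_{s+1}=1$ implies $\chi_s(Y_s)=1$. Hence at least $t-\nu_t$ iterations sample inferior designs. ∎

### 4.2 Proof of Theorem 1

We apply Lemma 2 along curves on which the estimated gap is proportional to $1/\log t$, and then average over the curves. The following deterministic lemma treats one curve.

Let $\rho>1$ and, in this subsection, $\tau_j=\rho^j$. For $0=a_{-1}\le a_0\le\dots\le a_n$, put
$$S_{-1}=0,\qquad S_j=\max_{0\le l\le j}\frac{a_l}{\tau_l},\qquad K_j(a)=\sum_{l=0}^j\frac{S_l-S_{l-1}}{\tau_l}.$$

**Lemma 3** If $K_j(a)\ge\tau_{j+1}$ for $0\le j\le n$, then
$$\sum_{j=0}^n\frac{a_j-a_{j-1}}{\tau_j^3}\ge\frac32\,n\log\rho-\frac12.\tag{1}$$

*Proof.* Let $1=T_0<\dots<T_p$ be the values $\tau_j$ at which $S_j>S_{j-1}$, and let $T_{p+1}=\tau_{n+1}$. Let $S^{(s)}$ and $K^{(s)}$ be the values of $S$ and $K$ at $T_s$. For $s\le p$, put
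$$w_s=\frac{T_s}{T_{s+1}},\qquad \alpha_s=\frac{S^{(s)}}{T_s^2},\qquad v_s=\frac{K^{(s)}}{T_s}-\alpha_s.$$
We have $a_j\ge\alpha_sT_s^3$ whenever $\tau_j\ge T_s$. Summation by parts therefore bounds the left side of (1) below by $\sum_s\alpha_s(1-w_s^3)$.

Since $K$ changes only at the times $T_s$, the hypothesis gives $\alpha_s+v_s\ge1/w_s$. The definitions give
$$v_0=0,\qquad v_{s+1}=w_sv_s+\alpha_sw_s(1-w_s),$$
and we use this recursion to define $v_{p+1}\ge0$. It follows that
$$v_{s+1}\ge1-w_s+w_s^2v_s\ge\tfrac12+w_s^2\left(v_s-\tfrac12\right).$$
By induction, $v_s\ge\frac12-\frac1{2T_s^2}$.

Fix $s$, and write $w=w_s$ and $q=1-w/2+w^2$, so that $0\le\frac32-q\le1$. Then
$$\begin{aligned}\alpha_s(1-w^3)-\tfrac32(v_{s+1}-v_s)&=(1-w)\left[q(\alpha_s+v_s)+\left(\tfrac32-q\right)v_s\right]\\&\ge(1-w)\left[\frac qw+\frac34-\frac q2\right]-\frac{1-w}{2T_s^2}.\end{aligned}$$
With $u=1-w$, the last bracket equals
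$$\frac32+\frac34u+\frac12u^2+\sum_{l\ge3}u^l\ \ge\ \frac32\sum_{l\ge0}\frac{u^l}{l+1}=\frac{3\log(1/w)}{2(1-w)}.$$
Sum over $s$. Inequality (1) follows from $v_{p+1}\ge v_0$, from $\sum_s\log(1/w_s)=(n+1)\log\rho$, and from
$$\sum_s\frac{1-w_s}{T_s^2}\le\sum_s\left(\frac1{T_s}-\frac1{T_{s+1}}\right)\le1.\qquad∎$$

*Proof of Theorem 1.* Fix $\rho>1$ and positive integers $n$ and $Q$. For $0\le i<Q+n$, put
$$x_i=\sqrt2\,\rho^{-i},\qquad y_i=z_2-\lambda_1x_i.$$
Then $d_1(y_i,z_2)=\rho^{-2i}$. Choose $z_3,\dots,z_k$ so low that $\Gamma(y_i,z)/(z_2-y_i)\le\rho^{2i+1}$ for all these $i$.

Apply Lemma 1 to the pairs $(\tau_j,y_i)$ with $0\le j\le n$. Put $\mu_{0,i}=A(\tau_0,y_i)$, and $\mu_{j,i}=A(\tau_j,y_i)-A(\tau_{j-1},y_i)\ge0$ for $j\ge1$. Summation by parts and $1-1/\rho\le\log\rho$ give
$$\mathbb E\sum_{j=0}^n\frac{\mu_{j,i}}{\rho^{2i}\tau_j}\le R\rho\,(1+n\log\rho).\tag{2}$$

Fix $\sigma\in\{0,\dots,Q-1\}$ and let $a_j=\rho^{-2\sigma}\sum_{l\le j}\mu_{l,\sigma+l}$. We claim that
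$$K_J(a)\ge\tau_J\quad\text{almost surely, for }0\le J\le n.\tag{3}$$

Suppose that (3) fails for some $J$. Put $t_j=t(\tau_j)$ and $t_{-1}=0$. In Lemma 2, take $\nu_0=n_0$ and $Y_s=y_{\sigma+j}$ for $t_{j-1}\le s<t_j$. The vector with entries $a_j^H=\rho^{-2\sigma}\nu_{t_j}/H$ converges in distribution to $a$, and $K_J$ is continuous. Hence there are $\eta\in(0,1)$ and $B>0$ such that the $\xi$-measurable event
$$\mathcal O_H=\{K_J(a^H)<\tau_J-\eta,\ a_J^H<B\}$$
has probability bounded away from zero for large $H$ in the subsequence.

Condition on $\xi\in\mathcal O_H$. Write $N=\nu_{t_J}=O(H)$, and define
$$\phi(u)=\max_{0\le j\le J}\ x_{\sigma+j}\min\{u,\nu_{t_j}\},\qquad 0\le u\le N.$$
The slope of $\phi$ is $x_\sigma$ up to $\nu_{t_0}$. Between $\nu_{t_{j-1}}$ and $\nu_{t_j}$, it is either 0 or $x_{\sigma+j}$. Moreover, $\phi(\nu_{t_j})=\sqrt2H\rho^\sigma S_j$, with $S_j$ computed from $a^H$. Consequently,
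$$\tfrac12\int_0^N\phi'(u)^2\,du=HK_J(a^H).$$

Take the instance with $\theta_1=z_2+\lambda_1\delta$ and $\theta_j=z_j+\lambda_1\delta/2$ for $j\ge2$, where $\delta>0$. The walk $W_u=\sum_{l\le u}(z_2-L_{1,l})/\lambda_1$ has $N(-\delta,1)$ increments. The event
$$\mathcal W=\{W_u\ge\phi(u)\text{ for }u=1,\dots,N\}$$
is contained in $\mathcal T_{t_J}$.

Let $\widetilde{\mathbb P}$ shift the mean of the $u$th increment to $\phi(u)-\phi(u-1)+\delta$ for $u\le N$. Then $\widetilde{\mathbb P}(\mathcal W)\ge\pi_\delta$, where $\pi_\delta>0$ is the probability that a walk with $N(\delta,1)$ increments stays nonnegative. The relative entropy is
$$D=\tfrac12\sum_{u=1}^N\big(\phi(u)-\phi(u-1)+2\delta\big)^2\le HK_J(a^H)+2\delta\phi(N)+2\delta^2N.$$
Choose $\delta$, independently of $H$ and $\xi$, so small that $D\le H(\tau_J-\eta/2)$.

Under $\widetilde{\mathbb P}$, the log likelihood ratio has mean $D$ and variance $2D$. By Chebyshev's inequality, it exceeds $D+2\sqrt{D/\pi_\delta}$ with probability at most $\pi_\delta/2$. Thus
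$$\mathbb P(\mathcal W\mid\xi)\ge\tfrac12\pi_\delta\exp\big(-D-2\sqrt{D/\pi_\delta}\big).$$
Lemma 2 now gives $\mathrm{CR}_{t_J}\ge\exp(\eta H/2-O(\sqrt H))$. This contradicts $\mathrm{CR}_{t_J}=O(H)$ and proves (3).

By (3), Lemma 3 applies to $\rho a$. Almost surely,
$$\rho\sum_{j=0}^n\frac{\mu_{j,\sigma+j}}{\rho^{2(\sigma+j)}\tau_j}\ge\frac32n\log\rho-\frac12.$$
Sum over $\sigma$. Each pair $(j,i)$ occurs at most once, so (2) yields
$$Q\left(\tfrac32n\log\rho-\tfrac12\right)\le(Q+n)R\rho^2(1+n\log\rho).$$
Let $Q\to\infty$, then $n\to\infty$, and finally $\rho\to1$. ∎

### 4.3 Proof of Theorem 2

Call a nonnegative vector $(\beta_1,\dots,\beta_n)$ a *bidding vector* if $\max_{J\le q}\beta_J\ge q$ for every $q\le n$. The next lemma is a form of the known lower bounds for online bidding (Chrobak et al. 2008). We include a proof for completeness.

**Lemma 4** The following statements hold:

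- Every bidding vector satisfies $\sum_J\beta_J/J\ge e(\log n-1)$.
- If $C<4$ and $n$ is large enough, no bidding vector satisfies $\sum_{J\le q}\beta_J\le Cq$ for all $q\le n$.

*Proof.* Put $q_0=1$. While $q_s\le n$, put $B_s=\max_{J\le q_s}\beta_J$ and $q_{s+1}=\lfloor B_s\rfloor+1$. This gives $q_0<\dots<q_p\le n<q_{p+1}$. The $B_s$ increase strictly, so they are distinct entries of $\beta$. Since $x\ge e\log x$ for $x>0$,
$$\sum_J\frac{\beta_J}J\ge\sum_s\left(1-\frac1{q_{s+1}}\right)\frac{q_{s+1}}{q_s}\ge e\int_1^n\left(1-\frac1x\right)\frac{dx}x\ge e(\log n-1).$$

For the second statement, suppose that such a vector exists, and let $Z_s=B_0+\dots+B_s$. Then $Z_s\le Cq_s\le C(B_{s-1}+1)$ and $B_{s-1}\ge s$. Hence there are $C'<4$ and $s_0\ge2$, depending only on $C$, such that $Z_s\le C'(Z_{s-1}-Z_{s-2})$ for $s_0\le s\le p$. In this range, $\psi_s=Z_s/Z_{s-1}$ satisfies
$$1\le\psi_s\le C'(1-1/\psi_{s-1})\le\min\{4,\ C'\psi_{s-1}/4\}.$$
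This bounds $p$ in terms of $C$. Since $q_{s+1}\le5q_s$, it also bounds $n$. ∎

*Proof of Theorem 2.* Fix $\eta>0$ and integers $D\ge2$, $n\ge3$ and $Q>n^2$. For small $\epsilon>0$, let $z_2=1-\epsilon$ and $z_j=1/2$ for $j\ge3$. Put
$$f_i=\epsilon\log(1/\epsilon)\,D^{-i}\quad(0\le i\le Q),\qquad \Lambda=\log\log(1/\epsilon).$$
As $\epsilon\to0$, both $\mathrm{kl}(f_i,\epsilon)$ and $\mathrm{kl}(f_i,\epsilon/2)$ equal $f_i(\Lambda+O(1))$. Designs $3,\dots,k$ contribute $O(1/\log(1/\epsilon))=o(1/\Lambda)$ to $\Gamma$. We can therefore fix $\epsilon$ such that $\epsilon<f_i<1/2$ and
$$\mathrm{kl}(f_0,\epsilon/2)\le(1+\eta)\Lambda f_0,\qquad \frac{\Gamma(1-f_i,z)}{f_i-\epsilon}\le\frac{1+\eta}{\Lambda f_i}\quad\text{for all }i.\tag{4}$$

Put $t_0=0$ and $t_q=\lceil\exp((1+2\eta)\Lambda f_0Hq)\rceil$ for $1\le q\le n$. For each level $i\in\{1,\dots,Q\}$, define
$$\beta^H_{J,i}=\frac{M_{t_J}(1-f_i)-M_{t_{J-1}}(1-f_i)}{H(D^i-D^{i-1})},\qquad 1\le J\le n.$$
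By Lemma 1 and (4), these variables have joint subsequential limits $\beta_{J,i}$ with
$$\mathbb E\sum_{J\le q}\beta_{J,i}\le Cq,\qquad\text{where } C=R\,\frac{(1+\eta)(1+2\eta)}{1-1/D}.\tag{5}$$
We show that, almost surely, $(\beta_{J,i})_J$ is a bidding vector for at least $Q-n^2$ levels $i$.

Take an instance as in Lemma 2 with $\theta_1=1-\epsilon/2$. For each $q\le n$, let $\nu^q$ be the process of that lemma with
$$\nu_0^q=qH,\qquad Y_s=1-\max\{qHf_0/\nu_s^q,\ f_Q\}.$$
Suppose that $\nu^q_{t_q}<qHD^Q$. Then $\mathcal T_{t_q}$ occurs whenever the first $qH$ outputs of design 1 include at least $qHf_0$ zeros. By Cramér's theorem, the latter event has probability $\exp(-qH\,\mathrm{kl}(f_0,\epsilon/2)+o(H))$. Lemma 2 and (4) give
$$\mathrm{CR}_{t_q}\ge\exp(\eta\Lambda f_0Hq-o(H))\ \mathbb P(\nu^q_{t_q}<qHD^Q).$$
The left side is $O(H)$. Thus, with probability tending to one, $\nu^q_{t_q}\ge qHD^Q$ for all $q\le n$.

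On that event, define
$$J_q(i)=\min\{J\ge0:\nu^q_{t_J}\ge qHD^i\},\qquad0\le i\le Q.$$
This function is nondecreasing in $i$ and takes values in $\{0,\dots,q\}$. Hence all but at most $n^2$ levels $i\ge1$ satisfy $J_q(i-1)=J_q(i)$ for every $q$.

Fix such a level and any $q$, and let $J=J_q(i)$, so that $1\le J\le q$. During the iterations $t_{J-1}\le s<t_J$, the process $\nu^q$ passes through the whole range from $qHD^{i-1}$ to $qHD^i$. In this range $Y_s\le1-f_i$, so each of its increments also increases $M(1-f_i)$. Therefore $\beta^H_{J,i}\ge q$, and level $i$ gives a bidding vector. Having at least $Q-n^2$ such levels is a closed condition, so it holds almost surely in the limit.

Summation by parts in (5) gives $\mathbb E\sum_J\beta_{J,i}/J\le C(1+\log n)$. By Lemma 4,
$$(Q-n^2)\,e(\log n-1)\le QC(1+\log n).$$
Letting $Q\to\infty$ and then $n\to\infty$ gives $C\ge e$.

For a seedless algorithm, the limits are constants. For every $n$, some bidding vector then satisfies (5) without the expectation, and Lemma 4 gives $C\ge4$. Letting $D\to\infty$ and $\eta\to0$ proves the first two statements.

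For a harmonic algorithm, $\mathbb EM_t(y)/\log t$ converges, so $\beta_{1,i}=\dots=\beta_{n,i}$. A bidding vector with equal entries has $\beta_{1,i}\ge n$. By (5), $C\ge n$ for every $n$, which contradicts $R<\infty$. ∎

### 4.4 Proof of Theorem 3

In the Bernoulli model, we use only the evidence from the latest sweep. In the normal model, the following inequality gives partial credit for earlier sweeps.

**Lemma 5** Let $0<a<1$ and $u_0>u_1>\dots>u_m=0$, and put $\delta_l=u_l-u_{l+1}$. For all real $X_0,\dots,X_m$,
$$\sum_{l=0}^{m-1}\frac{(u_lX_l-u_{l+1}X_{l+1})^2}{\delta_l}\ge\sum_{l=0}^{m-1}\gamma_l\,\delta_lX_l^2,\qquad \gamma_l=a(1-a)+\frac a{l+1}.$$

*Proof.* Put $\kappa_l=al/(l+1)$. Then $\gamma_l=2a-a^2-\kappa_l$ and $a^2/(2a-\kappa_l)=\kappa_{l+1}$. The $l$th term on the left is at least
$$\begin{aligned}&2aX_l(u_lX_l-u_{l+1}X_{l+1})-a^2\delta_lX_l^2\\&\quad=\gamma_l\delta_lX_l^2+\kappa_lu_lX_l^2+u_{l+1}\big[(2a-\kappa_l)X_l^2-2aX_lX_{l+1}\big]\\&\quad\ge\gamma_l\delta_lX_l^2+\kappa_lu_lX_l^2-\kappa_{l+1}u_{l+1}X_{l+1}^2.\end{aligned}$$
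Sum over $l$ and use $\kappa_0=u_m=0$. ∎

In the normal model, take $a=(1+g)/2\in(0,1)$. Then
$$\sum_{l\ge0}\gamma_lr^{-l}=\frac r{r-1}\,a(1-a+g)=\frac{r(1+g)^2}{4(r-1)}.$$
By the assumption on $c$, we can fix $m$ such that
$$c\sum_{l<m}\gamma_lr^{-l}\ge r.\tag{6}$$
In the Bernoulli model, (6) holds with $m=1$ and $\gamma_0=1$.

Fix an instance and condition on $\omega$. All constants below are independent of $\omega$, and $\tau_j=r^{j+\omega}$ as in the algorithm. Let $\theta'$ be the second largest mean, and fix $0<\epsilon<(\theta_b-\theta')/2$. Let $\zeta_i$ be the smallest positive integer such that $|\bar L_i(n)-\theta_i|\le\epsilon$ for all $n\ge\zeta_i$. By the Chernoff bound, each $\zeta_i$ has an exponential tail.

**Lemma 6** Let $\mathcal B_j$ be the event that design $b$ has fewer than $\tau_j^2$ replications at the end of epoch $j$. There is $\kappa>0$ such that, for all large $j$,
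$$\mathbb P(\mathcal B_j)\le\exp(-\tau_{j+1}-\kappa\tau_j^{0.9}).$$

*Proof.* For $i\ne b$, let $V_i$ count the upcrossings of the sequence $\bar L_i(n)$ from $(-\infty,\theta'+\epsilon]$ to $(\theta_b,\infty)$. Put $V=\sum_{i\ne b}V_i$. Choose $\alpha>0$ such that $\mathbb E\exp(\alpha(L_{i,1}-\theta_b))\le1$ for all $i\ne b$.

An upcrossing that starts at sample size $n$ requires the walk $\sum_l(L_{i,l}-\theta_b)$ to rise by at least $\epsilon n$. By the maximal inequality for nonnegative supermartingales, this has conditional probability at most $e^{-\alpha\epsilon n}$. The $v$th upcrossing starts at some $n\ge v$, so $\mathbb P(V_i\ge v)\le e^{-\alpha\epsilon v^2/2}$. Hence, for some $\kappa'>0$ and all large $j$, the event
$$\mathcal G_j=\{V\le\tau_j^{2/3}\text{ and }\zeta_i\le\tau_j^2\text{ for all }i\}$$
fails with probability at most $\exp(-\kappa'\tau_j^{4/3})$.

Work on $\mathcal B_j\cap\mathcal G_j$ with $j$ large, and consider epochs $j-m+1,\dots,j$. Call an inferior design *high* if its sample mean exceeds $\theta'+\epsilon$. Whenever some design is high, the leader is either $b$ or a high design, and so has fewer than $\tau_j^2$ replications. The leader is therefore sampled at most $k\tau_j^2$ times in this situation. Every round begins with more than $k\tau_j^2$ samples of the leader. So each round has a moment, before its tests, at which no design is high.

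Call a test of $b$ *spoiled* if some inferior sample mean exceeds $\theta_b$ at that time. A spoiled test requires an upcrossing within its own round. Thus at most $V$ tests of $b$ are spoiled.

For $0\le l<m$, epoch $j-l$ contains more than $\tau_j^2+V$ tests of $b$, so some unspoiled test fails. Let $\ell_l$ be the round of the first such test, and let $u_l$ be the sample size of $b$ at that time. Put $u_m=0$. All earlier unspoiled tests of $b$ in the epoch passed, so
$$\delta_l=u_l-u_{l+1}\ge\ell_l-1-V=\ell_l\big(1-O(\tau_j^{-7/30})\big),$$
where we used $\ell_l>\tau_{j-l}^{0.9}$.

At this failed test, $\bar L_b(u_l)$ lies below the leader's sample mean, which is at most $\theta_b$. Hence $\ell_l\,d_b(\bar L_b(u_l),\theta_b)>c(\tau_{j-l}+\tau_{j-l}^{0.9})$. Since $7/30>1/10$,
$$\delta_l\,d_b(\bar L_b(u_l),\theta_b)\ge c\left(\tau_{j-l}+\tfrac12\tau_{j-l}^{0.9}\right).$$
Together with (6), this gives
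$$\sum_{l<m}\gamma_l\,\delta_l\,d_b(\bar L_b(u_l),\theta_b)\ge E_j,\qquad\text{where } E_j=\tau_{j+1}+\tfrac12c\gamma_0\tau_j^{0.9}.\tag{7}$$

There are at most $\tau_j^{2m}$ possible values of $(u_0,\dots,u_{m-1})$. Fix one of them. In the Bernoulli model, the Chernoff bound shows that (7) has probability at most $2e^{-E_j}$. In the normal model, apply Lemma 5 with $X_l=(\theta_b-\bar L_b(u_l))/\lambda_b$ for $l<m$ and $X_m=0$. Its left side is then a $\chi^2_m$ variable, and (7) forces it to be at least $2E_j$. This has probability $O(E_j^{m/2}e^{-E_j})$. A union bound, together with the bound on the complement of $\mathcal G_j$, completes the proof. ∎

*Proof of Theorem 3.* Call an epoch *bad* if design $b$ has fewer than $\zeta_b$ replications at its start. Epoch $j+1$ is bad with probability at most $\mathbb P(\mathcal B_j)+\mathbb P(\zeta_b>\tau_j^2)$, and its length is $O(\tau_{j+1}^3e^{\tau_{j+1}})$. By Lemma 6, the expected total length of the bad epochs is bounded uniformly in $\omega$.

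Let $i\ne b$. Suppose that epoch $j$ is not bad and that design $i$ already has at least $\zeta_i$ replications. Then $i$ is not the leader, and $\hat d_i\ge d_i^\epsilon$, where $d_i^\epsilon=d_i(\theta_i+\epsilon,\theta_b-\epsilon)$. So it is sampled only in its own tests, and at most $\tau_j^{0.9}+c(\tau_j+\tau_j^{0.9})/d_i^\epsilon$ more times in that epoch.

A test of epoch $j$ can occur by iteration $t$ only if $\tau_j\le\log t$. Since $\mathbb E\zeta_i<\infty$,
$$\mathbb E[N_{i,t}\mid\omega]\le\frac c{d_i^\epsilon}\sum_{j:\,\tau_j\le\log t}\tau_j+O\big((\log t)^{0.9}\big).$$
For $\omega=0$, the sum is at most $\frac r{r-1}\log t$. For uniform $\omega$, its expectation is
$$\int_1^\infty r^s\,\mathbf 1\{r^s\le\log t\}\,ds\le\frac{\log t}{\log r}.$$
Multiply by $\Delta_i$, sum over $i\ne b$, divide by $\log t$, and let $t\to\infty$ and then $\epsilon\to0$. ∎

## 5 CONCLUSIONS

This paper examines how close a monotone plug-in algorithm can come to the Lai–Robbins bound when the budget is unknown. Logarithmic CR is attainable without sample sizes, but the optimal constant is not attainable on all instances. For Bernoulli outputs, the smallest worst-case factor is exactly $e$, or 4 without a seed. For normal outputs with known variances, it lies between 3/2 and 2.01.

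We have not determined the exact constant in the normal model. Our lower bounds also do not cover non-monotone rules or rules that use sample variances. These are natural directions for further research.
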